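# Minimax Exponents for Heterogeneous Quantile Treatment Effects in Short Longitudinal Studies: Visits, Confounders and the Hopf–Stiefel Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded number of visits per subject is usually expected to change only the constant in a rate of convergence. We show that it can change the exponent in the varying-coefficient quantile model of Qiu, Zhu, Wang and Tang (2025). There are $m$ visits, a fixed number $p$ of confounders and $d$ effect modifiers, and the design density is unknown. The errors are symmetric but need no moments, and the treatment noise is conditionally centered. The nuisance coefficients are $s$-Hölder with $s\le1$, and are too rough relative to the effect for a single visit to give the oracle rate. Put $\kappa=0$ if $p<2m$, and otherwise
$$\kappa=\min\Big\{k>p-2m:\ \binom{p-m}{k}\text{ is odd}\Big\}.$$
Suppose that $m\le8$, and that $s\kappa\le d$ or $p<3m$. We find the worst-case minimax exponent over confounder trajectories with a locally Lipschitz latent parametrization. It is an explicit function of $\min\{\lfloor p/m\rfloor d,\ d+s\kappa\}$. The upper bound uses a theorem of Hopf to force matched pairs of subjects to exist. The lower bound uses designs built from the four real division algebras, and holds for known normal or Cauchy errors. Two examples show that the formula can fail for fractal designs and for sixteen visits.

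**Keywords:** Heterogeneous Quantile Treatment Effect; Hopf–Stiefel Condition; Longitudinal Data; Minimax Lower Bound; Varying Coefficients.

## 1 Introduction

Many clinical studies follow each patient for a handful of visits. Baseline characteristics modify the treatment effect, while the treatment and the confounders change from visit to visit. Qiu et al. (2025) proposed a quantile model for such data, in which every coefficient is a function of the baseline modifiers. After tuning, their orthogonal quantile random forest has the error bound $n^{-1/(2+2\omega d)}$, where $\omega$ is a constant in their assumptions. They average the score within each subject, and the number of visits does not enter the exponent.

We ask what rate is the best possible in this model, and how much an additional visit is worth. Two features make the question different from its cross-sectional version. First, all visits of a subject share the same nuisance coefficients, so a subject supplies a whole subspace of confounder vectors. Second, the visits may be strongly dependent, so these subspaces need not be in general position. Two subjects can be matched when their subspaces nearly intersect. The rate therefore depends on how well a family of subspaces can avoid intersections, which is a topological question.

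Minimax theory for rough nuisance functions has mainly concerned one observation per subject. Robins et al. (2008) used differences of close pairs. Kennedy et al. (2024) obtained the exponent $\{1+d/(2\gamma)+d/(4s)\}^{-1}$ for a $\gamma$-smooth conditional average effect. The closest works are Aronow and Lopatto (2026) and Hou and Li (2026). They determined the exponents for a variance and for a conditional average effect when the design density has no smoothness. For $s\le1$, their exponents agree with our case $m=p=1$. We borrow their device of correcting a close pair with a few more distant observations. Our lower bound also follows the plan of Aronow and Lopatto: couple the design density to the nuisance functions through interpolants of bounded representation cost, and then tilt the prior. Their error law varies with the covariate, so the location-shift model needs a different realization of this plan.

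In panels with random coefficients, Chamberlain (1992) removed the coefficients by a within-subject projection when $m>p$, and Graham and Powell (2012) studied $m=p$. In geometry, nonsingular bilinear maps are an established tool for constructing skew families of subspaces (Ghomi and Tabachnikov, 2008; Ovsienko and Tabachnikov, 2013). We know of no earlier minimax exponent that is determined by them.

Our contributions are as follows. Under Assumptions 1–4 below, we give upper and lower bounds for all fixed $m$ and $p$. The bounds have the same exponent when $m\le8$ and either $s\kappa\le d$ or $p<3m$. For rough nuisance functions, the worst-case exponent is the oracle one when $p<m$. It is that of Kennedy et al. when $m\le p<2m$, and it is strictly smaller when $p\ge2m$. In the last range, one additional visit may improve the exponent while the next leaves it unchanged.

Section 2 describes the model and the estimator. Section 3 states the theorems, Section 4 evaluates them, and Section 5 discusses their limits. All proofs are in the Supplementary Materials at the end.

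## 2 Methods

### 2.1 Model

We observe $n$ independent and identically distributed subjects. Subject $i$ has modifiers $X_i\in[0,1]^d$, responses $Y_i\in\mathbb R^m$, treatments $T_i\in\mathbb R^m$, and a confounder matrix $W_i\in\mathbb R^{m\times p}$ with one row per visit. The first column of $W_i$ is the intercept. The model is
$$Y_i=\theta(X_i)T_i+W_i\beta(X_i)+\varepsilon_i,\qquad T_i=W_iL(X_i)+e_i. \tag{1}$$
Fix $s\in(0,1]$ and $\gamma\in(0,1]\cup\{\infty\}$. Fix also $C_0\ge2$, large enough that standard normal $e_i$ and $\varepsilon_i$ satisfy the assumptions below.

**Assumption 1.** $W_i=F(U_i)$ for a latent $U_i\in[0,1]^q$ and a bounded measurable map $F$. The density of $(X_i,U_i)$ lies between $1/C_0$ and $C_0$.

**Assumption 2.** The functions $\beta$ and $L$ are $s$-Hölder and $\theta$ is $\gamma$-Hölder. Their suprema and Hölder constants are at most $C_0$. The value $\gamma=\infty$ means that $\theta$ is constant.

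**Assumption 3.** Given $(X_i,W_i)$, the noise $e_i$ has mean zero, covariance at least $I/C_0$, and fourth moment $E|e_i|^4\le C_0$.

**Assumption 4.** The vector $\varepsilon_i$ is independent of $(X_i,W_i,e_i)$, has the same law as $-\varepsilon_i$, and satisfies $P(|\varepsilon_i|\le C_0)\ge1/C_0$.

The dependence among the errors of a subject is otherwise arbitrary. By Assumption 4, $\theta(x)$ is the conditional quantile treatment effect at every level. Symmetry and conditional centering are additions to the model description in Qiu et al. (2025). They restrict our upper bound and strengthen our lower bound.

We call $F$ *regular* if it is Lipschitz on some open ball in $[0,1]^q$. The dimension $q$ is arbitrary. This covers independent visits, growth curves with random coefficients, autoregressions with bounded innovations, and mixtures of discrete and continuous confounders.

Let $\mathcal P(F)$ be the set of laws satisfying these assumptions. For a fixed $x_0\in[0,1]^d$, define
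$$R_n(F)=\inf_{\hat\theta}\sup_{P\in\mathcal P(F)}E_P|\hat\theta-\theta(x_0)|.$$
Constants $c,C>0$ may depend on $F$ and on the other fixed parameters.

### 2.2 Balanced Contrast Estimation

The estimator does not use knowledge of $F$.

**Step 0.** Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $\min(N,n)$ subjects. Partition $[0,1]^d$ into cubic cells of side $H=1/\lceil n^{1/d}\rceil$.

**Step 1.** Consider a cell $Q$ with at most $p+2$ subjects. A *balanced contrast* is a family of vectors $a_i\in\mathbb R^m$, one for each subject in $Q$, such that $\sum|a_i|^2=1$ and $\sum a_i^\top W_i=0$. If one exists, define the cost
$$\Delta_Q=\max_{i\in Q}|X_i-x_0|^\gamma+\min_{a,\ i_0\in Q}\ \sum_{i\in Q}|a_i|^2|X_i-X_{i_0}|^{2s},$$
omitting the first term if $\gamma=\infty$. For each $i_0$, the minimization is an eigenvalue problem. With a minimizing contrast, put $\tilde Y_Q=\sum a_i^\top Y_i$ and $\tilde T_Q=\sum a_i^\top T_i$.

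**Step 2.** Order the costs as $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$. Retain the $M$ cheapest cells, where $M$ minimizes $\Delta_{(M)}+M^{-1/2}$.

**Step 3.** Let $\rho(y)=E|y+Z|$, with $Z\sim N(0,1)$, be a convolution-smoothed median loss. Let $\hat\theta$ minimize $\sum_Q\rho(\tilde Y_Q-t\tilde T_Q)$ over $|t|\le C_0$, where the sum is over the retained cells. If no cell has a contrast, put $\hat\theta=0$.

### 2.3 The Hopf–Stiefel Number

Let $p\ge2m$ and $r=p-m$, and let $\mathcal V$ be the set of real $m\times r$ matrices of rank $m$. We use three integers.

- $\kappa_-$ is the largest dimension of a linear space contained in $\mathcal V\cup\{0\}$.
- $\kappa_+$ is the largest $k$ for which there is a continuous odd map $S^{k-1}\to\mathcal V$.
- $\kappa$ is the least $k>r-m$ for which $\binom rk$ is odd.

For $p<2m$, all three are defined to be zero. Classical results, recalled in Lemma S1, give $\kappa_-\le\kappa_+\le\kappa$, with equality when $m\le8$.

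## 3 Theoretical Properties

For $D\ge0$, define
$$\xi(D)=\frac{1+D/d}{2+d/\gamma+D/(2s)}.$$
Thus $\xi(0)$ is the oracle exponent and $\xi(d)$ is the exponent of Kennedy et al. We speak of the *rough case* when $2s/d<\xi(0)$. In that case $\xi$ decreases strictly from $\xi(0)$ to $2s/d$. For a constant effect, Lipschitz nuisance functions are rough once $d\ge5$.

**Theorem 3.1 (Error Bound).** *Let $F$ be regular, and put $D_+=\min\{\lfloor p/m\rfloor d,\ d+s\kappa_+\}$. In the rough case, the estimator of Section 2.2 satisfies*
$$\sup_{P\in\mathcal P(F)}E_P|\hat\theta-\theta(x_0)|\le Cn^{-\xi(D_+)}.$$
*Outside the rough case, the bound is $Cn^{-\xi(0)}$.*

**Theorem 3.2 (Lower Bound).** *Every $F$ satisfies $R_n(F)\ge cn^{-\xi(0)}$. In the rough case, there is an affine $F$ such that*
$$R_n(F)\ge n^{-\xi(D_-)-o(1)},\qquad D_-=\min\{\lfloor p/m\rfloor d,\ d+s\kappa_-,\ 2d\}.$$
*Both bounds hold even if $e_i\sim N(0,I)$ is independent of $(X_i,W_i)$ and $\varepsilon_i$ has a known density $f$. Here $f$ may be any positive smooth density that satisfies Assumption 4, has finite Fisher information, and has integrable derivatives of all orders.*

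The multivariate normal, $t_3$ and Cauchy laws used in the simulations of Qiu et al. are of this type. Appending independent confounders with zero coefficients cannot help an estimator. The lower bound therefore also applies to high-dimensional models with $p$ active confounders, even when the active set is known.

**Theorem 3.3 (Minimax Exponent).** *Consider the rough case. Suppose that $m\le8$ or $p<2m$. Suppose also that $s\kappa\le d$ or $p<3m$. Put*
$$D=\min\{\lfloor p/m\rfloor d,\ d+s\kappa\}.$$
*Then $R_n(F)\le Cn^{-\xi(D)}$ for every regular $F$, and $R_n(F)=n^{-\xi(D)+o(1)}$ for some affine $F$.*

Theorem 3.3 follows from Theorems 3.1 and 3.2 and Lemma S1. In the rough case $d/s>4+2d/\gamma$, so the condition $s\kappa\le d$ is automatic when $\kappa\le4+2d/\gamma$.

The next result shows that neither regularity nor a restriction on $m$ can simply be dropped.

**Theorem 3.4 (Limits of the Formula).** *Consider the rough case, and define $D$ as in Theorem 3.3.*

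*(a) Let $m=2$, let $p\ge5$ be odd, and let $s(p-3)<d$. There are a bounded measurable $F$ and $c>0$ such that $R_n(F)\ge n^{-\xi(D)+c}$ for all large $n$.*

*(b) Let $m=16$, $p=32$ and $16s\le d$. There is $c>0$ such that $R_n(F)\le Cn^{-\xi(D)-c}$ for every regular $F$.*

## 4 Numerical Illustration

Table 1 lists $\kappa$ for up to six visits. A dash marks $p<m$, where the oracle rate holds.

**Table 1.** Values of $\kappa$.

| $m\backslash p$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
| 2 | 2 | 2 | 4 | 4 | 6 | 6 | 8 | 8 | 10 | 10 | 12 |
| 3 | 0 | 0 | 1 | 4 | 4 | 4 | 5 | 8 | 8 | 8 | 9 |
| 4 | 0 | 0 | 0 | 0 | 4 | 4 | 4 | 4 | 8 | 8 | 8 |
| 5 | – | 0 | 0 | 0 | 0 | 0 | 1 | 2 | 3 | 8 | 8 |
| 6 | – | – | 0 | 0 | 0 | 0 | 0 | 0 | 2 | 2 | 8 |

For example, take $d=\gamma=1$, $s=1/8$ and $p=8$. Theorem 3.3 then applies to every $m$.

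**Table 2.** Worst-case minimax exponents in this example.

| Visits | 1 | 2 | 3 or 4 | 5 to 8 | 9 or more |
|---|---|---|---|---|---|
| Exponent | $23/84$ | $11/40$ | $5/18$ | $2/7$ | $1/3$ |

The second, third, fifth and ninth visits each gain a power of $n$. The others do not.

## 5 Discussion

With rough nuisance functions, the value of a visit depends on the linear relations that it creates among confounder vectors. In the range of Theorem 3.3, the worst-case supply of approximate relations between two subjects is determined by binomial coefficients modulo two.

There are several limitations. First, the bounds match in the exponent and may differ by a factor $n^{o(1)}$. They describe the worst regular design, and a particular design can be easier. Second, they need not match when both $p\ge3m$ and $s\kappa>d$, or when $\kappa_-<\kappa_+$. Third, the upper bound keeps $p$ fixed, uses $s$ and $\gamma$, and requires symmetric errors. Finally, we do not know the exact exponent over all measurable $F$, even for $m=2$ and $p=5$.

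## Supplementary Materials

For a matrix $B$, write $\|B\|$ for the operator norm and $\sigma(B)=\min_{|a|=1}|a^\top B|$. Given $D$, put
$$\delta_n=n^{-\xi(D)},\qquad b=\delta_n^{1/\gamma},\qquad u_n=n^{1/d}\delta_n^{1/(2s)}.$$
The definition of $\xi$ gives
$$nb^du_n^D=\delta_n^{-2}. \tag{2}$$
In the rough case, $u_n$ is a negative power of $n$. Outside it we always take $D=0$, and then $u_n\ge1$. In both cases $n^{-1/d}\le b\le1$.

### S1 Geometry of the Confounder Subspaces

We use the following theorem of Hopf (1941). If a continuous map $S^{m-1}\times S^{k-1}\to S^{r-1}$ is odd in each argument, then $\binom rj$ is even whenever $r-m<j<k$. The next lemma is classical (see Shapiro, 2000, Chapter 12), and we include the short argument.

**Lemma S1.** *If $p\ge2m$, then $1\le\kappa_-\le\kappa_+\le\kappa$. The three integers are equal if $m\le8$.*

*Proof.* The first two inequalities are immediate. An odd map $G:S^{k-1}\to\mathcal V$ gives the map $(a,y)\mapsto G(y)^\top a/|G(y)^\top a|$. Hopf's theorem then yields $k\le\kappa$.

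Let $m\le8$. By Lucas's theorem, $\binom rj$ is odd exactly when every binary digit of $j$ occurs in $r$. If every digit of $m-1$ occurs in $r$, put $t=1$. Otherwise let $t/2$ be the largest power of two that occurs in $m-1$ but not in $r$. Then $t\in\{1,2,4,8\}$. The integer
$$j=t\lfloor(m-1)/t\rfloor+(r\bmod t)$$
is at most $m-1$, and $\binom rj$ is odd. Hence $\kappa\le r-j=th$, where $h=\lfloor r/t\rfloor-\lfloor(m-1)/t\rfloor$.

Let $\mathbb K$ be the reals, complex numbers, quaternions or octonions, whichever has dimension $t$. Multiplication of polynomials over $\mathbb K$ is a real bilinear map
$$\mathbb K^{\lceil m/t\rceil}\times\mathbb K^h\to\mathbb K^{\lfloor r/t\rfloor}\subset\mathbb R^r.$$
Leading coefficients show that it has no zero divisors. Restricting its first argument to $\mathbb R^m$ gives $\kappa_-\ge th$. ∎

**Lemma S2.** *Let $F$ be regular, and let $U,U'$ be independent and uniform on $[0,1]^q$. For $0<\epsilon\le1$,*
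$$P\left\{\sigma\begin{pmatrix}F(U)\\F(U')\end{pmatrix}\le C\epsilon\right\}\ge c\epsilon^{\kappa_+}.$$

*Proof.* The claim is trivial if $p<2m$, or if $F$ has rank less than $m$ throughout its Lipschitz ball. Otherwise, shrink the ball and permute the columns so that $F=G[I_m\ A]$ on it, with $G$ and $G^{-1}$ bounded and $A$ Lipschitz. Applying the contrast $(G(U)^{-\top}a,-G(U')^{-\top}a)$ shows that it suffices to bound from below the probability that both points lie in the ball and $\sigma\{A(U)-A(U')\}\le C\epsilon$.

If $q\le\kappa_+$, use the pairs with $|U-U'|\le\epsilon$. Now let $q>\kappa_+$, and let the ball have radius $2h_0$. Fix $v$ within distance $h_0$ of its center, and fix $h\in(0,h_0)$. The map
$$y\mapsto A(v+hy)-A(v-hy),\qquad y\in S^{q-1},$$
is odd and Lipschitz, uniformly in $v$ and $h$. By the definition of $\kappa_+$, it loses rank somewhere on every great sphere of dimension $\kappa_+$.

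The set where its value has $\sigma\le C\epsilon$ therefore contains an $\epsilon$-cap of every such great sphere. Averaging over a uniformly rotated great sphere shows that this set has normalized measure at least $c\epsilon^{\kappa_+}$ in $S^{q-1}$. Finally, integrate over $v$ and $h$, using $dU\,dU'=2^qh^{q-1}dv\,dh\,dy$. ∎

### S2 Proof of Theorem 3.1

*Conditional risk.* Condition on $N$ and on all $(X_i,W_i)$. Write $\theta_0=\theta(x_0)$ and $\Delta=\Delta_{(M)}$. In a retained cell,
$$\tilde Y=\theta_0\tilde T+\tilde b+V+\tilde\varepsilon,$$
where
$$\tilde b=\sum a_i^\top W_i\beta(X_i),\qquad V=\sum\{\theta(X_i)-\theta_0\}a_i^\top T_i,\qquad\tilde\varepsilon=\sum a_i^\top\varepsilon_i.$$
Balance lets us subtract $\beta(X_{i_0})$ from each $\beta(X_i)$, and likewise for $L$. Hence
$$|\tilde b|+|E\tilde T|\le C\Delta^{1/2},\qquad E|\tilde TV|\le C\Delta.$$

Put $\psi=\rho'$ and $G(y)=E\psi(\tilde\varepsilon+y)$. The function $G$ is odd, increasing and 1-Lipschitz. A cell has at most $p+2$ subjects, so $P(|\tilde\varepsilon|\le C)\ge c$. Thus $G'$ is bounded below on each bounded interval, uniformly over cells. Also, $E\tilde T^2\ge1/C_0$ and $E\tilde T^4\le C$, so $E\tilde T^21\{|\tilde T|\le C'\}\ge c$ for a large constant $C'$. For $0<v\le2C_0$, it follows that
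$$E\tilde T\psi\{\tilde Y-(\theta_0+v)\tilde T\}\le E\tilde T\{G(\tilde b-v\tilde T)-G(\tilde b)\}+G(\tilde b)E\tilde T+E|\tilde TV|\le-cv+C\Delta.$$

If $\hat\theta>\theta_0+v$, convexity forces the average of these $M$ independent scores to be nonnegative. For $v\ge C\Delta$, Chebyshev's inequality bounds the probability of this event by $C/(Mv^2)$. The lower tail is treated in the same way. Integrating over $v$ bounds the conditional risk by
$$C(\Delta_{(M)}+M^{-1/2}). \tag{3}$$

*Supply of contrasts.* Take $D=D_+$ in the rough case and $D=0$ otherwise. Put $u=\min(u_n,1)$, so that $(uH)^{2s}\le\delta_n$. Since $P(N>n)\le C/n$, we may treat the sample as a Poisson process. Its cells are independent. By Assumption 1 and $nH^d\asymp1$, the law of a cell dominates a constant multiple of the law of $j$ independent uniform points $(X,U)$, for each $j\le p+2$.

At least $cnb^d$ cells lie within distance $Cb$ of $x_0$. Such a cell has cost at most $C\delta_n$ in either of two situations.

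(i) It contains exactly $\lfloor p/m\rfloor+1$ subjects, all within distance $uH$ of the first. They have more than $p$ rows, so a balanced contrast exists. This has probability at least $cu^{\lfloor p/m\rfloor d}$.

(ii) It contains exactly $p+2$ subjects with the following properties. The first two are within distance $uH$, and some unit $(a_1,a_2)$ satisfies $|a_1^\top W_1+a_2^\top W_2|\le Cu^s$. The rows of the other $p$ subjects span the range $\mathcal R$ of $EF(U)^\top F(U)$, with smallest nonzero singular value at least $c$.

In (ii), all rows lie in $\mathcal R$ almost surely. The last $p$ subjects can therefore cancel the residual using coefficients of size $Cu^s$. The resulting vector has norm at least one. After normalization, its contribution to the cost is at most $C(uH)^{2s}$.

The condition on the last $p$ subjects has probability bounded below. Indeed, a new subject leaves any proper subspace of $\mathcal R$ with positive probability, so $p$ subjects span $\mathcal R$ with positive probability, and we may take $c$ small. By Lemma S2, situation (ii) has probability at least $cu^{d+s\kappa_+}$.

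By (2), the number of cells with cost at most $C\delta_n$ has mean at least $c\delta_n^{-2}$. It falls below half its mean with probability at most $C\delta_n^2$. Step 2, the bound (3) and $|\hat\theta|\le C_0$ complete the proof. ∎

### S3 Proof of Theorem 3.2

We reveal $z_i=(X_i,U_i)$ to the estimator, and take $e_i\sim N(0,I)$ and $\varepsilon_i\sim f$, independent of each other and of $z_i$. Put $\zeta(x)=(1-|x-x_0|/b)_+$, or $\zeta\equiv1$ if $\gamma=\infty$. The function $\theta=t\zeta$ satisfies Assumption 2 for $0\le t\le\delta_n$.

For the first assertion, take $D=0$, a uniform design and $\beta=L=0$. The Fisher information for $t$ is at most $Cnb^d=C\delta_n^{-2}$. For small $c$, the laws at $t=0$ and $t=c\delta_n$ are therefore within $1/2$ in total variation. The two-point bound gives $R_n(F)\ge c'n^{-\xi(0)}$. This also settles the case $p<m$.

Now let $p\ge m$ and $r=p-m$. Call a random matrix $A=A(U)\in\mathbb R^{m\times r}$ *transversal of order $k$* if the following conditions hold.

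- Its entries lie in $[-1/2,1/2]$.
- Any two of its values satisfy $\sigma(A-A')\ge c\|A-A'\|$.
- For independent uniform $U,U'$, we have $P\{\|A(U)-A(U')\|\le\epsilon\}\le C\epsilon^k$ for all $\epsilon>0$.

Define $F$ by replacing the first column of $[I_m\ A]$ with the sum of its first $m$ columns. This invertible change of basis supplies the intercept and affects only constants. We therefore calculate with $W=[I_m\ A]$.

**Proposition S3.** *In the rough case, if $A$ is transversal of order $k$, then $R_n(F)\ge n^{-\xi(D)-o(1)}$ with $D=d+\min(sk,d)$.*

Theorem 3.2 follows from the proposition. If $m\le p<2m$, take $A=0$, which has order zero. If $p\ge2m$, take $A(U)=\sum U_jE_j$, where the $E_j$ are a suitably scaled basis of a space attaining $\kappa_-$. By compactness of the unit sphere, this matrix is transversal of order $\kappa_-$.

To prove the proposition, decrease $k$ if necessary so that $sk\le d$. Fix $\iota>0$. Choose $H$ with $1/H$ an integer and $nH^d\asymp n^{-\iota}$. Choose $u=2^{-\ell}\asymp u_n$, so that $\ell\asymp\log n$, and put
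$$B=\ell(uH)^{-s},\qquad\delta=n^{-\iota}B^{-2}\asymp\delta_n\,n^{-\iota(1+2s/d)}/\log^2n. \tag{4}$$
A large fixed integer $J$ will be chosen at the end. Constants may depend on it. For a cell $Q$ of side $H$, let $Q^*$ be the concentric cube of side $3H$.

#### S3.1 Interpolation at one subject

For a function $\Phi(z_1,\dots,z_j)$ with values in a Banach space, let $\|\Phi\|_\otimes$ be the infimum of $\sum_\lambda\|c_\lambda\|$ over all countable representations
$$\Phi=\sum_\lambda c_\lambda\prod_{i=1}^jg_{\lambda i}(z_i),\qquad|g_{\lambda i}|\le1,$$
with measurable real $g_{\lambda i}$. This norm is submultiplicative.

If $h$ and $h'$ take finitely many values, then $1\{h(z_1)=h'(z_2)\}$ has norm at most one. Indeed, it equals $E\,\varsigma_{h(z_1)}\varsigma_{h'(z_2)}$ for independent random signs $\varsigma$.

Let $\mathbb H_Q$ be the space of matrix-valued functions on $\mathbb R^d$ that vanish outside $Q^*$, normed by the $s$-Hölder constant. Its unit ball consists of functions bounded by $CH^s$.

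**Lemma S4.** *Let $1\le j\le J$. For points $z_1,\dots,z_j$ whose modifiers $x_i$ lie in $Q^*$, there are $\chi\in\{0,1\}$ and a $p\times m$ matrix function $\Phi\in\mathbb H_Q$ such that*
$$W_1\Phi(x_1)=\chi I_m,\qquad W_i\Phi(x_i)=0\quad(i\ge2),\qquad\|\Phi\|_\otimes\le CB.$$
*Both are symmetric in $z_2,\dots,z_j$ and vanish unless $x_1\in Q$. If the points are independent and uniform, with $x_1$ restricted to $Q$, then $P(\chi=0)\le C\ell u^D$.*

*Proof.* Write $x\sim_lx'$ if the cubes containing $x$ and $x'$ in the grid of mesh $H2^{-l}$ coincide or touch. Define $A\sim_\nu A'$ in the same way, using the grid of mesh $2^{-\nu}$ in $\mathbb R^{m\times r}$. Summing over the possible offsets shows that the indicators of these relations have bounded norm.

For each grid cube $Q'\subset Q$ of level $l$, take a bump $\phi_{Q'}$ with values in $[0,1]$ and Lipschitz constant $C2^l/H$. It equals one on $Q'$ and vanishes outside the concentric cube three times as large. Let $\phi_l$ be the bump of the cube $Q'(x_1)$ containing $x_1$. The identity $\phi_l=E[\varsigma_{Q'(x_1)}\sum_{Q'}\varsigma_{Q'}\phi_{Q'}]$ and bounded overlap give
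$$\|\phi_l\|_\otimes\le C(H2^{-l})^{-s}. \tag{5}$$

Let $\mathcal E_\nu$ be the event that $A\sim_\nu A'$ but $A\not\sim_{\nu+1}A'$. On this event, $c2^{-\nu}\le\sigma(A-A')\le\|A-A'\|\le C2^{-\nu}$. Round $A$ down to the grid of mesh $2^{-\nu-\nu_0}$, and call the remainder $\bar A$. Then $A-A'=\Gamma+\bar A-\bar A'$, where $\Gamma$ takes boundedly many values on $\mathcal E_\nu$.

For a large constant $\nu_0$, each such $\Gamma$ has a right inverse $\Gamma^+$ with $\|\Gamma^+\|\le C2^\nu$, and $\|(\bar A-\bar A')\Gamma^+\|_\otimes\le1/2$. The series
$$\Gamma^+\sum_{h\ge0}\{-(\bar A-\bar A')\Gamma^+\}^h$$
is then a right inverse of $A-A'$. Multiply it by the indicators of $\mathcal E_\nu$ and of the value $\Gamma$, and sum over $\Gamma$. This gives a function $N_\nu(A,A')$ with
$$(A-A')N_\nu(A,A')=1_{\mathcal E_\nu}I_m,\qquad\|N_\nu\|_\otimes\le C2^\nu. \tag{6}$$

For integers $0\le\nu\le s\ell$, put $l(\nu)=\lfloor\ell-\nu/s\rfloor$. Let $\chi_0$ indicate that no $i\ge2$ has $x_i\sim_\ell x_1$. Let $\chi_{i\nu}$ indicate that $x_i\sim_\ell x_1$, that $(A_1,A_i)\in\mathcal E_\nu$, and that no third subject $i'$ has $x_{i'}\sim_{l(\nu)}x_1$. These events are disjoint. For $x_1\in Q$, put $\chi=\chi_0+\sum\chi_{i\nu}$ and
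$$\Phi=\chi_0\,\phi_\ell\begin{pmatrix}I_m\\0\end{pmatrix}+\sum_{i\ge2}\sum_\nu\chi_{i\nu}\,\phi_{l(\nu)}\begin{pmatrix}-A_i\\I_r\end{pmatrix}N_\nu(A_1,A_i).$$
The interpolation identities follow from (6) and $[I_m\ A]\binom{-A_i}{I_r}=A-A_i$. By (5) and (6), each summand has norm at most $C(uH)^{-s}$.

If $\chi=0$, some $i\ge2$ has $x_i\sim_\ell x_1$, which has probability at most $Cu^d$. In addition, one of two things happens. The first is $A_1\sim_{\lfloor s\ell\rfloor+1}A_i$, which has conditional probability at most $Cu^{sk}$. The second is that some $\mathcal E_\nu$ occurs and a third subject has $x_{i'}\sim_{l(\nu)}x_1$. For each $\nu$, this has conditional probability at most
$$C2^{-\nu k}2^{-l(\nu)d}\le Cu^d2^{\nu(d/s-k)}\le Cu^{sk},$$
where we used $sk\le d$. Summing over $\nu$ proves the lemma. ∎

#### S3.2 Imitating a change in the effect

Put $\mu=\beta+t\zeta L$ and $\eta=(L,\mu)$. Let $\varphi$ be the $N(0,I_m)$ density and let $\pi_\vartheta(v,y)=\varphi(v)f(y-\vartheta v)$. Given the design, the likelihood is
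$$\mathcal L(\eta,t)=\prod_i\pi_{t\zeta(x_i)}\{T_i-W_iL(x_i),\ Y_i-W_i\mu(x_i)\}.$$
We have $\partial_t\mathcal L=\mathcal L\sum_iS_i$, where $S_i=-\zeta(x_i)e_i^\top\nabla\log f(\varepsilon_i)$. Direct differentiation also gives
$$\partial_\vartheta\pi_\vartheta=\sum_{\alpha=1}^m(\partial_{v_\alpha}\partial_{y_\alpha}+\vartheta\,\partial_{y_\alpha}^2)\pi_\vartheta. \tag{7}$$

For a subject with $x_i\in Q$, apply Lemma S4 to all subjects in $Q^*$, with subject $i$ first. Call the results $\chi_i$ and $\Phi^i$. If $Q^*$ contains more than $J$ subjects, put $\chi_i=0$. Let $c_J=1/(8\cdot3^dJ)$.

**Lemma S5.** *Each cell $Q$ has a countable set $\mathcal M_Q$ of deterministic marks $(g_a,\eta_a)$, with real weights $w_a(t)$ that are affine in $t$, satisfying the following.*

*(i) We have $1-c_J\le g_a(z)\le1$, and $\eta_a$ has $s$-Hölder constant at most $c_J$. For $x\notin Q^*$, we have $g_a=1$ and $\eta_a=0$.*

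*(ii) We have $\sum_aw_a(t)=0$ and $\sum_a\bar w_a\le CB^2$, where $\bar w_a=\max_{0\le t\le1}|w_a(t)|$.*

*(iii) If $Q^*$ contains at most $J$ subjects, then for every $\eta$ and $t\in[0,1]$,*
$$\sum_{a\in\mathcal M_Q}w_a(t)\Big\{\prod_ig_a(z_i)\Big\}\mathcal L(\eta+\eta_a,t)=\mathcal L(\eta,t)\sum_{x_i\in Q}\chi_iS_i+\mathrm{Rem}.$$
*The integral of $|\mathrm{Rem}|$ over all treatments and responses is at most $CB^2H^{sJ}$.*

*Proof.* Suppose first that $Q^*$ contains exactly $j$ subjects, where $1\le j\le J$. Let $\mathcal L''$ be the second derivative in $\eta$, and let $\Phi^i_\alpha$ be column $\alpha$ of $\Phi^i$. This column shifts visit $\alpha$ of subject $i$ by $\chi_i$ and shifts nothing else. By (7),
$$\chi_iS_i\mathcal L=\sum_{\alpha=1}^m\Big\{\zeta(x_i)\mathcal L''[(\Phi^i_\alpha,0),(0,\Phi^i_\alpha)]+t\zeta(x_i)^2\mathcal L''[(0,\Phi^i_\alpha),(0,\Phi^i_\alpha)]\Big\}.$$
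Insert a representation of $\Phi$ in both arguments and polarize. Then sum over all orderings of the subjects and divide by $(j-1)!$. This gives
$$\mathcal L\sum_{x_i\in Q}\chi_iS_i=\sum_\lambda c_\lambda(t)\operatorname{per}\big(g_{\lambda l}(z_i)\big)_{l,i\le j}\ \mathcal L''[h_\lambda,h_\lambda]. \tag{8}$$
Here per denotes the permanent and $|g_{\lambda l}|\le1$. Each $h_\lambda$ vanishes outside $Q^*$ and has Hölder constant at most one. The $c_\lambda$ are affine, with $\sum\max_t|c_\lambda(t)|\le CB^2$. None of these functions depends on the sample.

For $v\in\mathbb R^{j+1}$, put $g_v=v_0+\sum_{l=1}^jv_lg_{\lambda l}$ over $Q^*$, and $g_v=1$ elsewhere. If $Q^*$ contains $j'\le J$ subjects, then $\prod_ig_v(z_i)$ is a homogeneous polynomial of degree $j'$ in $v$. Its coefficient of $v_1\cdots v_j$ is the permanent in (8) when $j'=j$, and is zero otherwise.

Evaluations at points of any open ball span the dual of the polynomials of degree at most $J$. This coefficient is therefore a fixed finite linear combination of evaluations near $(1-c_J/2,0,\dots,0)$. We choose the points close enough that $1-c_J\le g_v\le1$.

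Next, choose $J$ distinct nodes $y_l\in(-c_J,c_J)$ and weights $\omega_l$ such that $\sum\omega_lP(y_l)=P''(0)$ for every polynomial $P$ of degree less than $J$. In particular, $\sum\omega_l=0$. Replace $\mathcal L''[h_\lambda,h_\lambda]$ by $\sum_l\omega_l\mathcal L(\eta+y_lh_\lambda,t)$.

Each derivative of $\pi_\vartheta$ in $(v,y)$ has bounded $L^1$ norm for $|\vartheta|\le1$. At most $J$ subjects are shifted, each by at most $CH^s$. By Taylor's formula, the replacement has $L^1$ error at most $CH^{sJ}$.

Take as marks all the resulting pairs $(g_v,y_lh_\lambda)$, for $1\le j\le J$. The weight of a mark is the product of $c_\lambda(t)$, the evaluation coefficient of $v$, and $\omega_l$. ∎

#### S3.3 Proof of Proposition S3

*The priors.* For $0\le t\le\delta$, let $K=(K_a)$ be independent Poisson counts, indexed by the marks of all cells, with means
$$\Lambda_a(t)=\delta\bar w_a-\int_0^tw_a(t')\,dt'\in[0,2\delta\bar w_a].$$
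Write $E_t^0$ for expectation under this law. Put
$$g_K=\prod_ag_a^{K_a},\qquad\eta_K=\sum_aK_a\eta_a,\qquad\varpi(K)=\exp\Big\{-4n\int(1-g_K)\,dz\Big\}.$$
Tilt the law of $K$ by $\varpi(K)/Z_t$, where $Z_t=E_t^0\varpi(K)$. Given $K$, draw the design as a Poisson process with intensity $4ng_K$. Then draw treatments and responses from $\mathcal L(\eta_K,t)$. Let $E_t$ denote expectation in this experiment, and let $P_t$ be the law of the data.

By (4) and Lemma S5(ii), the total count in a cell has mean at most $Cn^{-\iota}$ before tilting. Thus some cell has more than $J$ marks with probability at most $CH^{-d}n^{-\iota J}$. This event is increasing in $K$, whereas $\varpi$ is decreasing. By Harris's inequality for independent variables, the bound also holds after tilting. It tends to zero when $J$ is large.

Outside this event, at most $3^dJ$ marks affect any point. Hence $1/2\le g_K\le1$, and $\eta_K$ has Hölder constant at most $1/4$ and supremum at most $CH^s$. In the rough case $s<\gamma$, so $t\zeta$ has $s$-Hölder constant at most one. For large $n$, the design density $g_K/\int g_K$ and the functions $\theta=t\zeta$, $L$ and $\beta=\mu-t\zeta L$ therefore define a member of $\mathcal P(F)$.

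*Distance between the mixtures.* As reference measure, use the Poisson design of intensity $4n$, together with Lebesgue measure for treatments and responses. The tilt cancels the exponential factor in the Poisson likelihood. Thus $P_t$ has density $\tilde P_t/Z_t$, where
$$\tilde P_t=E_t^0\Big[\Big\{\prod_ig_K(z_i)\Big\}\mathcal L(\eta_K,t)\Big].$$
For bounded $\Psi$ and finite total intensity, differentiating the Poisson series gives
$$\partial_tE_t^0\Psi(K)=\sum_a\Lambda_a'(t)E_t^0\{\Psi(K+1_a)-\Psi(K)\}.$$
For fixed data, $\mathcal L$ and $\partial_t\mathcal L$ are bounded in $\eta$, because $f$ and $\nabla f$ are bounded. Using $\sum_aw_a=0$, we obtain
$$\partial_t\tilde P_t=E_t^0\Big[\Big\{\prod_ig_K(z_i)\Big\}\mathcal L(\eta_K,t)\,S\Big],$$
where
$$S=\sum_iS_i-\sum_aw_a(t)\Big\{\prod_ig_a(z_i)\Big\}\frac{\mathcal L(\eta_K+\eta_a,t)}{\mathcal L(\eta_K,t)}.$$
Since $Z_t=\int\tilde P_t$, it follows that
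$$\|P_\delta-P_0\|_1\le2\int_0^\delta E_t|S|\,dt. \tag{9}$$

Given any $K$, the design intensity is at most $4n$. A cube $Q^*$ therefore contains more than $J$ subjects with probability at most $Cn^{-\iota J}$. In that case, the marks of $Q$ contribute at most $CB^2$ to the conditional mean of $|S|$, because each likelihood ratio has mean one. For all other cells, use Lemma S5(iii). This gives
$$E_t|S|\le E_t\Big|\sum_i(1-\chi_i)S_i\Big|+CH^{-d}B^2(H^{sJ}+n^{-\iota J}).$$
The factor $H^{-d}B^2$ is bounded by a power of $n$ that does not depend on $J$. We fix $J$ so large that the last term is $o(1)$.

Given $K$ and the design, the $S_i$ are independent and centered, with variances at most $C\zeta(x_i)^2$. At most $C(b/H)^d$ cells meet the support of $\zeta$. By the Poisson moment formula and Lemma S4, the expected number of subjects with $\chi_i=0$ in one cell is at most
$$C\sum_{j=1}^J(nH^d)^j\ell u^D+C(nH^d)^{J+1}.$$
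Increasing $J$ if necessary, we conclude from (2) that
$$E_t|S|\le C(\ell nb^du^D)^{1/2}+o(1)\le C\ell^{1/2}\delta_n^{-1}.$$
By (4) and (9), $\|P_\delta-P_0\|_1\to0$.

*Reduction to estimation.* With probability tending to one, the parameters are admissible and the Poisson sample has at least $n$ subjects. Apply any estimator to $n$ randomly chosen subjects, and decide that $t=\delta$ when the estimate exceeds $\delta/2$. If its maximal risk is $R$, the two error probabilities sum to at most $4R/\delta+o(1)$. They also sum to at least $1-o(1)$. Hence $R_n(F)\ge\delta/5$ for large $n$. Since $\iota>0$ was arbitrary, (4) proves the proposition. ∎

### S4 Proof of Theorem 3.4

*Part (a).* Write $r=p-2=2h+1$, so that $\kappa=2h$ and $D=d+2hs<2d$. By Proposition S3, it suffices to construct a transversal matrix of order greater than $2h$.

Fix a large integer $M$. Choose distinct $\alpha_1,\dots,\alpha_M\in(0,1)$ such that the numbers $\cos(\alpha_j+\alpha_{j'})$, $j<j'$, are linearly independent over $\mathbb Q$. Almost every choice works, because the corresponding analytic functions are linearly independent. By Kronecker's theorem, there is a real $t$ such that every number
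$$t(j-j')\cos(\alpha_j+\alpha_{j'}),\qquad j\ne j',$$
lies within $1/8$ of $\mathbb Z+1/2$.

Identify $\mathbb R^r$ with $\mathbb C^h\times\mathbb R$, and let $\mathbf e$ be the first coordinate vector of $\mathbb C^h$. Let $\epsilon>0$ be small, depending on $M$, $t$ and the $\alpha_j$. For $j\le M$ and $v\in\epsilon\mathbb Z[\mathrm i]^h$ with $|v|\le1$, define a $2\times r$ matrix by
$$(\cos\alpha,\sin\alpha)A_{v,j}=\big(e^{\mathrm i\alpha}v+\epsilon tje^{-\mathrm i\alpha}\mathbf e,\ \cos(\alpha-\alpha_j)\big).$$
These matrices have norm at most 2. They form a set $\mathcal C$ with at least $c_hM\epsilon^{-2h}$ members, where $c_h>0$ depends only on $h$.

We claim that distinct members satisfy $\sigma(A_{v,j}-A_{v',j'})\ge\epsilon/4$. This is clear if $j=j'$. If $j\ne j'$, the last coordinate of the difference at angle $\alpha$ is
$$2\sin\Big(\alpha-\frac{\alpha_j+\alpha_{j'}}2\Big)\sin\frac{\alpha_j-\alpha_{j'}}2.$$
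Suppose that its absolute value is less than $\epsilon$. Then $e^{-2\mathrm i\alpha}=e^{-\mathrm i(\alpha_j+\alpha_{j'})}+O(\epsilon)$. Multiply the first complex coordinate of the difference by $e^{-\mathrm i\alpha}/\epsilon$. Its real part is an integer plus $t(j-j')\cos(\alpha_j+\alpha_{j'})+O(\epsilon)$, which has absolute value at least $1/4$. This proves the claim.

Put $\varrho=\epsilon/64$ and $A=\frac18\sum_{\nu\ge0}\varrho^\nu A_\nu$, where the $A_\nu$ are independent and uniform on $\mathcal C$. This is a measurable function of one uniform variable, and $\|A\|\le1/2$. If two digit sequences first differ at $\nu$, their matrices satisfy
$$\epsilon\varrho^\nu/64\le\sigma(A-A')\le\|A-A'\|\le\varrho^\nu.$$
Two independent sequences share their first $\nu$ digits with probability $|\mathcal C|^{-\nu}$. Thus $A$ is transversal of order $\log|\mathcal C|/\log(1/\varrho)$. This exceeds $2h$ once $c_hM>64^{2h}$.

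*Part (b).* Here $r=\kappa=16$ and $D=d+16s$. Let $\mathcal H$ be the tautological line bundle over $\mathbb{RP}^{15}$. The rows of an odd map $S^{15}\to\mathcal V=GL_{16}(\mathbb R)$ would trivialize the sum of 16 copies of $\mathcal H$. This is impossible, because $[\mathcal H]-1$ has order 128 in $\widetilde{KO}(\mathbb{RP}^{15})$ (Adams, 1962, Theorem 7.4). Hence $\kappa_+\le15$ and $D_+<D$. Theorem 3.1 completes the proof. ∎
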